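\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathcal{S}_{m}^{n}}
\newcommand{\Bm}{(\mathcal{B}^{p})^{m}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\varpca}{\var_{PCA}(m)}
\newcommand{\varsub}{\var_{subsp}}
\newcommand{\varproj}{\var_{proj}^{X}}
\newcommand{\cqfd}{\mbox{}\hfill\rule{.6em}{1.4ex}}

\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}[Lemma]{Proposition}

\title{Optimal Projected Variance and Group-Sparse Block PCA\\ by Pythagoras' Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main result of Chavent and Chavent on group-sparse block Principal Component Analysis (PCA). The result has two parts. First, the optimal projected variance of non orthogonal components is at most the PCA variance, with an explicit case of equality. Second, maximizing its group-$\ell_1$ regularization reduces to maximizing a smooth convex function on a Stiefel manifold. We show that the first part is Pythagoras' theorem for $m$ orthonormal matrices of rank one. This removes the geometry of ellipsoids and the trace inequality of the original proof, and gives the lost variance exactly. The second part follows by replacing the penalty with one linear form and applying the Cauchy--Schwarz inequality.
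\end{abstract}

\section*{Introduction}

Let $A$ be an $n\times p$ data matrix, and $Z=[z_1\dots z_m]$ a block of $m\le\rank A$ unit norm loadings. The PCA variance, and the subspace variance and optimal projected variance of the components $Y=AZ$, measure the fit of three nested least squares models:
\begin{equation}\label{models}
\begin{array}{lrcl}
\text{(PCA)} & \displaystyle\min_{\rank B\le m}\|A-B\|_F^2 &=& \|A\|_F^2-\varpca\ ,\\[2ex]
\text{(SUBSP)} & \displaystyle\min_{C}\|A-CZ^T\|_F^2 &=& \|A\|_F^2-\varsub Y\ ,\\[2ex]
\text{(PROJ)} & \displaystyle\min_{X^TX=I_m,\ D\text{ diagonal}}\|A-XDZ^T\|_F^2 &=& \|A\|_F^2-\var Y\ .
\end{array}
\end{equation}
The first line is due to Eckart and Young \cite{EY}, and the second describes the total variance of Shen and Huang \cite{SH}. The third line is the starting point of this paper. Chavent and Chavent \cite{CC} introduced $\var Y$ in another form, as an order independent alternative to the adjusted variance of \cite{ZHT}:
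\begin{equation}\label{var}
\var Y=\max_{X^TX=I_m}\ \sum_{j=1}^m\langle y_j,x_j\rangle^2\ .
\end{equation}
From it they derived the Group-Sparse Maximum Variance formulation, where $\|\cdot\|_1$ is a group-$\ell_1$ norm and $\mu_j,\gamma_j>0$:
\begin{equation}\label{gsmv}
\text{(GSMV)}\qquad \max_{\|z_j\|\le1}\ \max_{X^TX=I_m}\ \sum_{j=1}^m\mu_j^2\big[\langle Az_j,x_j\rangle-\gamma_j\|z_j\|_1\big]_+^2\ .
\end{equation}
Their main result consists of two statements, and we prove both:
\begin{itemize}
\item[(I)] every projected variance, and in particular $\var Y$, is compatible with PCA and bounded by $\varsub Y\le\varpca$, and the loadings which reach $\varpca$ are characterized \cite[Lemma 2.2]{CC};
\item[(II)] the loadings can be eliminated from GSMV by group thresholding, which leaves a smooth convex function of $X$ to be maximized \cite[Proposition 4.1]{CC}.
\end{itemize}

The proof of (I) in \cite{CC} treats orthogonal components first, by a trace inequality for an inverse Gram matrix which comes from a QR decomposition. The general case is brought back to this one by cutting an ellipsoid with $\spann Y$, enclosing the section in a box, and invoking the theorem of the orthoptic sphere. The case of equality is read from the normals to the ellipsoid. The bound reappears in the sequel \cite[Lemma 4.2]{CC2}. Our comparison is with the proof in \cite{CC}, and we know of no simpler one.

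We replace all of these steps by the remark that
\begin{equation}\label{key}
\langle x_jz_j^T,\,x_kz_k^T\rangle_F=\langle x_j,x_k\rangle\,\langle z_j,z_k\rangle=\delta_{jk}\ .
\end{equation}
Thus \emph{the matrices $x_jz_j^T$ are orthonormal, whatever the angles between the loadings}. The bound by $\varsub Y$ is then Bessel's inequality, and the case of equality comes from setting its remainder to zero. Formula \eqref{key} itself is standard, for instance in orthogonal tensor decompositions \cite{Kolda}. The splitting of $\|A\|_F^2$ into model and residual in sparse PCA is discussed by Camacho et al.\ \cite[Appendix A]{Cam}. Our contribution is to recognize \eqref{var} as a splitting of this kind, and to deduce (I) from it.

The proof of (II) in \cite{CC} introduces polar coordinates in each group, optimizes the directions, discards the inactive groups by an exchange argument, and then optimizes the remaining lengths. For groups of size one the closed form is older. It is used by Journ\'ee et al.\ \cite{JNRS}, and is listed by Richt\'arik et al.\ \cite{Rich} among elementary results for which they refer to \cite{LT}. Solari \cite{Sol} proves this scalar case in a few lines, by a coordinatewise bound, a choice of signs on the active set, and the Cauchy--Schwarz inequality.

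We bound the penalty from below by one linear form which is exact at the solution, so that no auxiliary problem has to be solved. This is the decomposition of Moreau \cite{Mor} for the group thresholding of \cite{YL}, and we check directly the little that we need of it. The argument is much shorter than that of \cite{CC}. It has about the length of the scalar argument of \cite{Sol}, which can also be adapted to groups, so we claim no new idea for (II). The essential simplification of the whole result lies in (I).

Section~\ref{s:pca} fixes the notation. Section~\ref{s:var} states (I), Section~\ref{s:mv} applies it to block PCA without sparsity, and Section~\ref{s:gsmv} states (II). The statements carry the numbers of their counterparts in \cite{CC}. The Appendix proves (I) and (II) from the singular value decomposition and Euclidean geometry alone.

\section{Principal Component Analysis}\label{s:pca}

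Matrices carry the scalar product $\langle B,C\rangle_F=\tr(B^TC)$, and $\|\cdot\|$ is the Euclidean norm of vectors. We fix $1\le m\le r=\rank A$ and write a singular value decomposition (SVD) of $A$ as
\[
A=U\Sigma V^T=\sum_{i=1}^r\sigma_iu_iv_i^T\ ,\qquad U^TU=V^TV=I_r\ ,\qquad \sigma_1\ge\dots\ge\sigma_r>0\ ,
\]
with $\sigma_i=0$ for $i>r$. Keeping the first $m$ singular triples gives $U_m,\Sigma_m,V_m$. The principal components $Y^*=AV_m=U_m\Sigma_m$ explain the variance
\[
\varpca=\sigma_1^2+\dots+\sigma_m^2\ .
\]
We write $P_Z$ for the orthogonal projector on the column space $\spann Z$, and
\[
\St=\{X\in\R^{n\times m}: X^TX=I_m\}\ ,\qquad \Bm=\{Z\in\R^{p\times m}:\|z_j\|\le1\text{ for all }j\}\ .
\]

If $\sigma_m>\sigma_{m+1}$, neither $\spann V_m$ nor $V_m\Sigma_m^{-2}V_m^T$ depends on the SVD, and the words ``for some SVD'' can be dropped from the statements below. They are absent from \cite{CC}, but are needed in case of a tie: for $A=I_2$ and $m=1$, every unit loading reaches $\varpca$.

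\section{Variance explained by non orthogonal components}\label{s:var}

In this section $Y=AZ$, where $Z\in\R^{p\times m}$ has unit norm columns. We do not need the hypothesis $\rank Y=\rank Z=m$ of \cite{CC}. That paper calls for three properties of a variance:
\begin{itemize}
\item \textbf{property 1}: its value at $Y^*$ is $\varpca$;
\item \textbf{property 2}: it never exceeds $\varpca$;
\item \textbf{property 3}: it equals $\|Y\|_F^2$ when the columns of $Y$ are orthogonal.
\end{itemize}

\subsection{Subspace variance}

The subspace variance is $\varsub Y=\|AP_Z\|_F^2$. For $Z$ of full rank, it is the generalized Rayleigh quotient $\tr\{Z^TA^TAZ(Z^TZ)^{-1}\}$.

\begin{Lemma}[Subspace variance]\label{l:sub}
One has $\varsub Y\le\varpca$, with equality if and only if $\spann Z=\spann V_m$ for some SVD.
\end{Lemma}

This is the maximum principle of Ky Fan \cite{Fan}, which \cite{CC} quotes without proof. Section~\ref{a:sub} recalls the usual argument.

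\subsection{Projected variances}

Each $X\in\St$ defines a projected variance
\[
\varproj Y=\sum_{j=1}^md_j^2\ ,\qquad\text{where}\quad d_j=\langle y_j,x_j\rangle\ ,\quad D=\diag(d_1,\dots,d_m)\ ,
\]
and $\var Y$ is the largest of them. Let us call $X$ \emph{admissible} if it is a basis of $\spann Y$, with $x_j=y_j/\|y_j\|$ when the components are orthogonal. These are the bases considered in \cite[Lemma 2.2]{CC}. The QR and polar decompositions of $Y$ are examples, and give the adjusted and polar variances.

\begin{Lemma}[Projected variance; main result, part I]\label{l:proj}
For every $X\in\St$,
\begin{equation}\label{pyth}
\varproj Y+\|AP_Z-XDZ^T\|_F^2=\varsub Y\ .
\end{equation}
Consequently
\begin{equation}\label{chain}
\varproj Y\le\var Y\le\varsub Y\le\varpca\ ,
\end{equation}
and properties 1, 2 and 3 hold for $\var Y$, and for $\varproj Y$ with $X$ admissible. Moreover, some $X\in\St$ satisfies $\varproj Y=\varpca$ if and only if, for some SVD,
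\begin{equation}\label{eqcase}
\spann Z=\spann V_m\qquad\text{and}\qquad z_j^TV_m\Sigma_m^{-2}V_m^Tz_k=0\quad\text{for } j\ne k\ .
\end{equation}
This $X$ can then be taken admissible.
\end{Lemma}

We prove the lemma in Section~\ref{a:proj}. It covers all of $\St$, as definition \eqref{var} requires, and not only the bases of $\spann Y$.

\subsection{Orthogonal components and normalized variances}

The orthogonal case, which is a prerequisite in \cite{CC}, now becomes a corollary. Let the $y_j$ be orthogonal and nonzero, and $x_j=y_j/\|y_j\|$. Then $XD=Y$ and $AP_Z=Y(Z^TZ)^{-1}Z^T$, so \eqref{pyth} reads
\begin{equation}\label{orth}
\varsub Y-\|Y\|_F^2=\big\|Y\big((Z^TZ)^{-1}-I_m\big)Z^T\big\|_F^2\ \ge\ 0\ .
\end{equation}
As $Y$ and $Z$ have rank $m$, equality holds exactly when $Z^TZ=I_m$. This corrects a side assertion of \cite[Lemma 2.1]{CC}, by which equality would force the $z_j$ to be singular vectors. For $m=1$, equality holds for every unit loading.

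The normalized variances of \cite{CC} have the form $\|AZ'\|_F^2$, where $Z'$ has unit columns, $\spann Z'=\spann Z$, and the columns of $AZ'$ are orthogonal and nonzero. By \eqref{orth} they too are at most $\varsub Y$.

\section{The Maximum Variance (MV) formulation}\label{s:mv}

Given weights $\mu_1\ge\dots\ge\mu_m>0$, the problem without penalty is
\begin{equation}\label{mv}
\max_{Z\in\Bm}\ \max_{X\in\St}\ \sum_{j=1}^m\mu_j^2\langle Az_j,x_j\rangle^2\ .
\end{equation}
It is solved in \cite{CC} by quoting results on weighted Rayleigh quotients. It is not needed for (I) or (II), but identity \eqref{pyth} settles it directly.

\begin{Proposition}\label{p:mv}
The pair $(Z,X)=(V_m,U_m)$ solves \eqref{mv}. If the weights decrease strictly and $\sigma_1>\dots>\sigma_m>\sigma_{m+1}$, it is the only solution up to the signs of the columns.
\end{Proposition}

\noindent\textbf{Proof:} Suppose first that the $z_j$ have unit norm, and set $\mu_{m+1}=0$. Applying \eqref{chain} to the first $k$ columns, for each $k$, gives
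\[
\sum_{j=1}^m\mu_j^2d_j^2=\sum_{k=1}^m(\mu_k^2-\mu_{k+1}^2)\sum_{j\le k}d_j^2
\ \le\ \sum_{k=1}^m(\mu_k^2-\mu_{k+1}^2)\sum_{j\le k}\sigma_j^2=\sum_{j=1}^m\mu_j^2\sigma_j^2\ ,
\]
which is the value at $(V_m,U_m)$. Under the strict hypotheses, equality must hold for each $k$. Lemma~\ref{l:sub} and \eqref{pyth} then give $\sum_{j\le k}d_jx_jz_j^T=\sum_{j\le k}\sigma_ju_jv_j^T$. By subtraction $d_kx_kz_k^T=\sigma_ku_kv_k^T$, whence $x_k=\pm u_k$, $z_k=\pm v_k$ and $d_k\neq0$.

Any other point of $\Bm$ has columns $\rho_jz_j$ with $\|z_j\|=1$ and $0\le\rho_j\le1$. This multiplies $d_j^2$ by $\rho_j^2$, so the bound persists, and under the strict hypotheses equality forces $\rho_j=1$. \cqfd

\medskip
The example of Section~\ref{s:pca} shows that uniqueness needs the last gap $\sigma_m>\sigma_{m+1}$.

\section{The Group-Sparse Maximum Variance (GSMV) formulation}\label{s:gsmv}

Let the variables be partitioned into $g$ groups. Accordingly $A=[A_1\dots A_g]$, a vector $\zeta\in\R^p$ has blocks $\zeta_1,\dots,\zeta_g$, and $\|\zeta\|_1=\sum_i\|\zeta_i\|$. We write $\|A_i\|_2$ for the largest singular value of $A_i$, and $[s]_+=\max(s,0)$. The GSMV problem \eqref{gsmv} is the maximization over $\St\times\Bm$ of
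\[
\Phi(X,Z)=\sum_{j=1}^m\mu_j^2\big[\langle A^Tx_j,z_j\rangle-\gamma_j\|z_j\|_1\big]_+^2\ .
\]
The soft group thresholding operator $S_j$ is given by
\begin{equation}\label{soft}
S_j(\zeta)_i=\zeta_i-\frac{\gamma_j\,\zeta_i}{\max(\gamma_j,\|\zeta_i\|)}\ ,\qquad\text{so that}\quad\|S_j(\zeta)_i\|=\big[\|\zeta_i\|-\gamma_j\big]_+\ .
\end{equation}
For $X\in\R^{n\times m}$ we put $t_j=S_j(A^Tx_j)$, $T=[t_1\dots t_m]$, $N=\diag(\mu_1,\dots,\mu_m)$ and
\begin{equation}\label{F}
F(X)=\sum_{j=1}^m\mu_j^2\|t_j\|^2=\sum_{j=1}^m\mu_j^2\sum_{i=1}^g\big[\|A_i^Tx_j\|-\gamma_j\big]_+^2\ .
\end{equation}

\begin{Proposition}[Main result, part II]\label{p:gsmv}
For every $X$ one has $\max_{Z\in\Bm}\Phi(X,Z)=F(X)$. The function $F$ is convex and continuously differentiable, with $\nabla F(X)=2ATN^2$. The solutions $(X^*,Z^*)$ of GSMV are exactly the pairs obtained as follows:
\begin{enumerate}
\item take a maximizer $X^*$ of $F$ over $\St$;
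\item with $t_j^*=S_j(A^Tx_j^*)$, take $z_j^*=t_j^*/\|t_j^*\|$ if $t_j^*\ne0$. If $t_j^*=0$, take $z_j^*=0$ or any other vector of the unit ball.
\end{enumerate}
The maximum is positive, that is, some $t_j^*$ is nonzero, if and only if
\begin{equation}\label{nontriv}
\min_{j}\gamma_j<\max_i\|A_i\|_2\ .
\end{equation}
\end{Proposition}

The proof occupies Section~\ref{a:gsmv}. By step 2, the maximum is unchanged if one requires $\|z_j\|=1$. The gradient formula is the one on which the iteration $X\leftarrow\mathrm{polar}(ATN^2)$ of \cite{JNRS,CC} is built.

\section{Conclusion}

A projected variance is the squared norm of the projection of $A$ on the span of the orthonormal matrices $x_jz_j^T$. Together with Ky Fan's principle, this fact gives the comparison with PCA, the case of equality, the orthogonal case and the solution of the MV problem. The group penalty adds only one linear bound per column.

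\section{Appendix}

\subsection{Generalized Rayleigh quotient: proof of Lemma \ref{l:sub}}\label{a:sub}

Complete $v_1,\dots,v_r$ to an orthonormal basis of $\R^p$, and put $q_i=\|P_Zv_i\|^2\in[0,1]$. Then $\sum_iq_i=\rank Z\le m$ and $\|AP_Z\|_F^2=\sum_i\sigma_i^2q_i$, so that
\[
\varpca-\|AP_Z\|_F^2=\sum_{i\le m}(\sigma_i^2-\sigma_m^2)(1-q_i)+\sum_{i>m}(\sigma_m^2-\sigma_i^2)\,q_i+\sigma_m^2(m-\rank Z)\ .
\]
Every term is nonnegative. They all vanish exactly when $\spann Z$ has dimension $m$, contains the $v_i$ with $\sigma_i>\sigma_m$, and is orthogonal to those with $\sigma_i<\sigma_m$. An SVD may use any orthonormal basis of the eigenspace of $A^TA$ for $\sigma_m^2$, so this means that $\spann Z=\spann V_m$ for some SVD. \cqfd

\subsection{Proof of Proposition \ref{p:gsmv}}\label{a:gsmv}

Fix $X$ and $j$, and write $\zeta=A^Tx_j$, $t=S_j(\zeta)$ and $c=\zeta-t$. By \eqref{soft}, each block $c_i$ has norm at most $\gamma_j$, and equals $\gamma_jt_i/\|t_i\|$ if the block $t_i$ of $t$ is nonzero. Hence $\langle c,z\rangle\le\gamma_j\|z\|_1$ for all $z$, with equality when $z$ is a nonnegative multiple of $t$. For $\|z\|\le1$ this gives
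\begin{equation}\label{cs}
\langle\zeta,z\rangle-\gamma_j\|z\|_1\ \le\ \langle t,z\rangle\ \le\ \|t\|\ .
\end{equation}
If $t\ne0$, both inequalities are equalities at $z=t/\|t\|$, and the second is strict elsewhere. If $t=0$, the positive part of the left side is zero on the whole ball. The $j$-th term of $\Phi$ depends on $Z$ only through $z_j$, so $\max_Z\Phi(X,Z)=F(X)$, with the maximizers described in step 2. Maximizing over the compact set $\St$ gives step 1.

The function $s\mapsto[s-\gamma_j]_+^2$ is convex, nondecreasing, of class $C^1$, and zero near $s=0$. So $\zeta\mapsto\sum_i[\|\zeta_i\|-\gamma_j]_+^2$ is convex and $C^1$, with gradient $2S_j(\zeta)$. Composing with $\zeta=A^Tx_j$ and summing gives the assertions on $F$.

If $\gamma_j<\|A_i\|_2$ for some $i,j$, take for $x_j$ a leading left singular vector of $A_i$ and complete it to $X\in\St$. Then $F(X)>0$ by \eqref{F}. Otherwise $\|A_i^Tx_j\|\le\|A_i\|_2\le\gamma_j$ for all $i,j$, and $F=0$ on $\St$. \cqfd

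\subsection{Proof of Lemma \ref{l:proj}}\label{a:proj}

By \eqref{key} the matrices $E_j=x_jz_j^T$ are orthonormal. Since $P_Zz_j=z_j$,
\[
\langle AP_Z,E_j\rangle_F=\langle A,E_j\rangle_F=x_j^TAz_j=d_j\ .
\]
So $XDZ^T=\sum_jd_jE_j$ is the orthogonal projection of $AP_Z$, and also of $A$, on the span of the $E_j$. Pythagoras' theorem for $AP_Z$ is \eqref{pyth}, and for $A$ it gives the last line of \eqref{models}. With Lemma~\ref{l:sub} we obtain \eqref{chain} and property~2.

One always has $d_j^2\le\|y_j\|^2$. If the components are orthogonal, equality holds for all $j$ as soon as $x_j=y_j/\|y_j\|$ for each nonzero $y_j$. Such an $X$ is therefore optimal, which proves property~3. Property~1 is the case $Y=Y^*$.

It remains to treat the case of equality. Given an SVD, put
\[
W=[w_1\dots w_m]=U_m\Sigma_m^{-1}V_m^TZ\ .
\]
The second condition in \eqref{eqcase} says that the $w_j$ are orthogonal.

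Suppose that $\varproj Y=\varpca$. By \eqref{chain} and Lemma~\ref{l:sub}, $\spann Z=\spann V_m$ for some SVD. The remainder in \eqref{pyth} vanishes, so
\[
XDZ^T=AP_Z=U_m\Sigma_mV_m^T\ .
\]
Hence $\spann X$ contains $\spann U_m$, and equals it by dimension. Transposing and multiplying by $X$ gives $ZD=V_m\Sigma_mU_m^TX$, so $WD=U_mU_m^TX=X$. Thus $d_j\neq0$, and the vectors $w_j=x_j/d_j$ are orthogonal.

Conversely, assume \eqref{eqcase}. Then $A^TW=V_mV_m^TZ=Z$, so the $w_j$ are nonzero, and the $x_j=w_j/\|w_j\|$ form an orthonormal basis of $\spann U_m=\spann Y$. As $A^Tx_j$ is a multiple of the unit vector $z_j$, one has $d_j^2=\|A^Tx_j\|^2$, and
\[
\varproj Y=\|A^TX\|_F^2=\|A^TU_m\|_F^2=\varpca\ .
\]
If the components are not orthogonal, this $X$ is admissible. If they are, the admissible basis was shown above to be optimal, so it reaches $\varpca$ too. \cqfd

\end{document}
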